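\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cP}{\mathfrak P}
\newcommand{\cM}{\mathfrak M}
\newcommand{\cK}{\mathfrak K}
\newcommand{\cB}{\mathfrak B}
\newcommand{\cR}{\mathfrak R}
\newcommand{\cT}{\mathbb T}
\newcommand{\Z}{\mathcal Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Ss}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\OO}{\mathcal O}
\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\avr}{{\sf AV@R}}
\newcommand{\e}{\varepsilon}
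\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{\bf Minimal Kusuoka Representations\\ of Law Invariant Convex Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pichler and Shapiro proved that a real valued, law invariant, coherent risk measure on a nonatomic $L_p$ space, $p<\infty$, has a smallest closed Kusuoka set. We extend this to law invariant, convex, lower semicontinuous functionals on $L_p(\Omega;E)$ that are finite on bounded elements. Here $\Omega$ is nonatomic, $1\le p\le\infty$, and $E$ is any separable Banach space; the Fatou property is assumed if $p=\infty$ and $\dim E=\infty$. The smallest set is the closure of the set of exposed points, with exposure defined among laws rather than in the dual space.

For scalar coherent risk measures we show that smallest sets exist for all representable risk measures only if the probability space is nonatomic. On nonatomic $L_\infty$ we show that a law invariant coherent risk measure which is generic for pointwise convergence has exactly one closed Kusuoka set. The same holds for the higher order measures and the Entropic Value-at-Risk.
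\end{abstract}

\section{Introduction}

A Kusuoka representation \cite{Kus} expresses a law invariant coherent risk measure as
\begin{equation}\label{kus}
\rho(Z)=\sup_{\mu\in\cM}\rho_\mu(Z),\qquad \rho_\mu(Z):=\int_{[0,1]}\avr_\alpha(Z)\,d\mu(\alpha).
\end{equation}
Here $\avr_\alpha(Z):=(1-\alpha)^{-1}\int_\alpha^1F_Z^{-1}(\tau)d\tau$ for $\alpha<1$ and $\avr_1(Z):=\esssup Z$. The set $\cM$ lies in the space $\cP$ of all probability measures on $[0,1]$, which is compact in the weak topology. Different sets $\cM$ can give the same $\rho$. Answering a question from Shapiro \cite{Sha}, Pichler and Shapiro \cite[Theorem 2.2]{PS} showed that there is a smallest closed one when $\rho$ is real valued on $L_p$, $p<\infty$, over a nonatomic space. They obtain it from the weak$^*$ exposed points of the dual set, by means of Mazur's theorem \cite{Maz}.

Representations are known to exist much more generally. We refer to \cite{FRG,JST} for convex risk measures on $L_\infty$, to R\"uschendorf \cite{Rus} and Ekeland and Schachermayer \cite{ES} for random vectors, and to \cite{BPS,PiS} for square integrable random elements of a Hilbert space. The last two papers also study differentiability and uniqueness of subgradients. The familiar minimal penalty function describes the \emph{largest} representing set. We know of no extension of the theorem on the smallest set to these settings. The construction of \cite{PS} does not carry over: on $L_\infty$ the dual set may have no exposed point, and for random vectors in the plane its exposed points may give too large a set (Section~\ref{sec:fail}).

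We prove that a smallest closed set exists under the following assumptions. Except in Section~\ref{sec:atoms}, the probability space $(\Omega,\F,P)$ is nonatomic. Let $E$ be a separable real Banach space and let $\Z:=L_p(\Omega;E)$, $p\in[1,\infty]$, be the Bochner space. The functional $\rho:\Z\to(-\infty,+\infty]$ satisfies:
\begin{description}
\item[\rm(A1)] \textsl{Law invariance:} $\rho(Z)$ depends only on the law of $Z$.
\item[\rm(A2)] \textsl{Convexity:} $\rho$ is convex.
\item[\rm(A3)] \textsl{Finiteness:} $\rho(Z)<\infty$ for bounded $Z$.
\item[\rm(A4)] \textsl{Semicontinuity:} $\rho$ is norm lower semicontinuous. If $p=\infty$ and $\dim E=\infty$, then moreover $\rho(Z)\le\liminf\rho(Z_n)$ whenever a uniformly bounded sequence $Z_n$ tends to $Z$ in probability (the Fatou property).
\end{description}
Monotonicity, translation equivariance and positive homogeneity are not required. Thus convex risk measures and deviation measures are included, for random variables, random vectors and processes with continuous paths on a compact interval. Conditions (A1), (A2) and (A4) are necessary for any representation to exist, and (A3) cannot be dropped (Remark~\ref{rem:sharp}). The main step is a perturbation lemma, Lemma~\ref{lem:pert}. It gives a version of Mazur's theorem for laws, which holds in the uniform norm.

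Section~\ref{sec:main} contains the main result, Theorem~\ref{th:main}. Section~\ref{sec:atoms} shows that it fails on every probability space with an atom. In Section~\ref{sec:order} we describe the smallest set by an order relation in the scalar coherent case, and prove that generically it is the only closed Kusuoka set. Examples follow in Section~\ref{sec:ex} and a summary in Section~\ref{sec:concl}.

\section{Minimality of Kusuoka sets}\label{sec:main}

We first reduce the problem to simple random elements and introduce the functionals that replace $\rho_\mu$. We then study the points at which the supremum is attained.

Let $\Ss$ be the space of simple (finitely valued) random elements and $\X$ its closure in $L_\infty(\Omega;E)$. If $\dim E<\infty$, then $\X=L_\infty(\Omega;E)$. On the Banach space $\X$ the functional $\rho$ is finite, convex and lower semicontinuous, hence continuous. A \emph{partition} is a finite partition of $\Omega$ into events of positive probability. The first lemma is well known for $E=\bbr$ (cf.~\cite{JST,Svi}).

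\begin{lemma}\label{lem:jensen}
For every $Z\in\Z$ we have $\rho(Z)=\sup_\G\rho(\bbe[Z|\G])$, where $\G$ runs over all partitions.
\end{lemma}

\begin{proof}
Let $\G=\{A_1,\dots,A_n\}$. Choose a random variable $U$ that is uniform on $[0,1)$ conditionally on each $A_i$. Choose $f_i:[0,1)\to E$ whose law is the conditional law of $Z$ on $A_i$, and extend it periodically. Each $Z_s:=\sum_i\ind_{A_i}f_i(U+s)$ has the law of $Z$. Hence $W_N:=N^{-1}\sum_{k=1}^NZ_{k/N}$ satisfies $\rho(W_N)\le\rho(Z)$.

For a step function $f$ the Riemann sums $N^{-1}\sum_kf(\cdot+k/N)$ tend uniformly to $\int_0^1f$. These averaging operators are contractions, so the convergence holds in $L_r$ for every $f\in L_r$, $r<\infty$. Thus $W_N\to\bbe[Z|\G]$ in norm if $p<\infty$, and boundedly in probability if $p=\infty$. By (A4), $\rho(\bbe[Z|\G])\le\rho(Z)$, except possibly when $p=\infty$ and $\dim E<\infty$. In that case take $Z$ simple and the $f_i$ step functions. The convergence is then uniform, and the inequality extends from $\Ss$ to $\X=\Z$ by continuity.

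Conversely, let $Z_k\in\Ss$ tend to $Z$ in $L_p$, or in $L_1$ if $p=\infty$ and $\dim E=\infty$. Then $\bbe[Z|Z_k]\to Z$ in the same norm, boundedly if $Z$ is bounded. Condition (A4) gives the reverse inequality.
\end{proof}

We describe the laws of dual variables in homogeneous coordinates, as in Choquet's theory of conical measures \cite{Cho}. Give $E^*$ the weak$^*$ topology. The set
\[
H:=\{(t,y)\in[0,1]\times E^*:\ t+\|y\|=1\}
\]
is a Borel subset of the compact metrizable space $\hat H:=\{(t,y):t\ge0,\ t+\|y\|\le1\}$. For a measure $\theta$ we write $\theta(f):=\int f\,d\theta$. A function is called \emph{polyhedral} if it has the form
\begin{equation}\label{poly}
\phi(t,y)=\max_{1\le j\le m}\big(\lan y,v_j\ran-tb_j\big),\qquad v_j\in E,\ b_j\in\bbr.
\end{equation}

\begin{definition}
Let $\Theta$ be the set of finite nonnegative Borel measures $\theta$ on $H$ with $\theta(t)=1$. It carries the weakest topology in which $\theta\mapsto\theta(\phi)$ is continuous for every polyhedral $\phi$. Put $|\theta|:=\int\|y\|\,d\theta=\theta(H)-1$.
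\end{definition}

\begin{lemma}\label{lem:theta}
A countable family $\Phi$ of polyhedral functions separates the points of $\Theta$. The sets $\{\theta\in\Theta:|\theta|\le C\}$ are compact and metrizable.
\end{lemma}

\begin{proof}
Let $\Phi$ consist of the functions \eqref{poly} with rational $b_j$ and with $v_j$ in a countable dense subset of $E$. If $\theta$ and $\theta'$ agree on $\Phi$, they agree on the vector lattice $\mathcal L$ of differences of polyhedral functions. Since $E$ is separable, there are polyhedral $\phi_k\ge0$ increasing on $H$ to $t+\|y\|=1$. For $f\in\mathcal L$ we have $\min(kf_+,\phi_k)\uparrow\ind_{\{f>0\}}$. So the two measures have the same mass and agree on the sets $\{f>0\}$, $f\in\mathcal L$. This class is closed under finite intersections. It generates the Borel sets, because
\[
\{\ell\ge a\}=\bigcap_k\{a\phi_k-\ell>0\}^c
\]
for all $a>0$ and all $\ell(t,y)=\lan y,v\ran-tb$. Hence $\theta=\theta'$.

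The nonnegative measures $\lambda$ on $\hat H$ with $\lambda(t)=1$ and mass at most $1+C$ form a weakly compact set. Put $N(t,y):=t+\|y\|$, and send $\lambda$ to the image of $N\,d\lambda$ under $h\mapsto h/N(h)$. This preserves integrals of polyhedral functions, so it is a continuous map onto $\{|\theta|\le C\}$. That set is therefore compact, and it is metrizable by the first assertion.
\end{proof}

\begin{definition}
A \emph{splitting} of $\theta\in\Theta$ along a partition $\{A_1,\dots,A_n\}$ consists of nonnegative measures $\theta_i$ with $\sum_i\theta_i=\theta$ and $\theta_i(t)=P(A_i)$. For integrable $Z$ put
\begin{equation}\label{elem}
\rho_\theta(Z):=\sup\sum_i\int\big\lan y,\bbe[Z|A_i]\big\ran\,d\theta_i,
\end{equation}
with the supremum over all partitions and all splittings along them.
\end{definition}

This is a supremum of linear functionals that are continuous on $L_1$ and have norm at most $|\theta|$ on $L_\infty$. Thus $\rho_\theta$ is sublinear, lower semicontinuous on $L_1$, and $|\theta|$-Lipschitz on $L_\infty$.

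We use the minimax theorem in the following form \cite{Fan}. If $K$ is compact and convex, $Q$ is convex, and $F:K\times Q\to\bbr$ is affine in each variable and continuous in the first, then $\max_K\inf_QF=\inf_Q\max_KF$.

\begin{lemma}\label{lem:dual}
Let $Z=\sum_{i=1}^nz_i\ind_{A_i}$ for a partition $\{A_i\}$; the $z_i$ need not be distinct. Then
\begin{equation}\label{dual}
\begin{split}
\rho_\theta(Z)&=\max\sum_i\int\lan y,z_i\ran\,d\theta_i\\
&=\inf_{a\in\bbr^n}\Big\{\sum_iP(A_i)a_i+\int\max_i\big(\lan y,z_i\ran-ta_i\big)d\theta\Big\},
\end{split}
\end{equation}
with the maximum over splittings along $\{A_i\}$. The map $\theta\mapsto\rho_\theta(Z)$ is continuous.
\end{lemma}

\begin{proof}
If $(\lambda_l)$ is a splitting along $\{B_l\}$, then $\theta_i:=\sum_lP(A_i|B_l)\lambda_l$ is a splitting along $\{A_i\}$ with the same value in \eqref{elem}. So the partition $\{A_i\}$ suffices. Apply the minimax theorem to
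\[
F(h,a):=\sum_iP(A_i)a_i+\sum_i\int h_i\big(\lan y,z_i\ran-ta_i\big)d\theta,
\]
where $h$ lies in the weak$^*$ compact set $\{h\in L_\infty(\theta)^n:h_i\ge0,\ \sum_ih_i=1\}$. The infimum over $a$ is $-\infty$ unless $(h_i\theta)$ is a splitting. This proves \eqref{dual}.

Let $J(a,\theta)$ be the expression in braces. It is continuous in $\theta$ and $2$-Lipschitz in $a$ for the maximum norm. Adding a constant to all $a_i$ leaves it unchanged, so assume $\min_ia_i=0$. With $\kappa(\theta):=\int\max_i|\lan y,z_i\ran|\,d\theta$ we have
\[
J(a,\theta)\ge\sum_iP(A_i)a_i-\kappa(\theta),\qquad J(0,\theta)\le\kappa(\theta).
\]
Since $\kappa$ is continuous, the infimum can be restricted, locally in $\theta$, to a fixed compact set. Continuity follows.
\end{proof}

By \eqref{elem} and \eqref{dual},
\begin{equation}\label{supG}
\rho_\theta(Z)=\sup_\G\rho_\theta(\bbe[Z|\G]).
\end{equation}
By lower semicontinuity, partitions generated by simple functions of $Z$ suffice here. Together with \eqref{dual} this shows that $\rho_\theta$ is law invariant.

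\begin{remark}\label{rem:ES}
Let $\gamma$ be the image of $t\,d\theta$ under $(t,y)\mapsto y/t$, and let $\nu$ be the restriction of $\theta$ to $\{t=0\}$. This identifies $\Theta$ with the pairs $(\gamma,\nu)$, where $\gamma$ is a probability measure on $E^*$ with finite first moment and $\nu$ is a finite measure on the unit sphere of $E^*$. A splitting of $\theta$ divides $\gamma$ into pieces of masses $P(A_i)$ and divides $\nu$ arbitrarily. Therefore
\begin{equation}\label{ES}
\rho_\theta(Z)=\max_{\zeta\sim\gamma}\bbe\lan\zeta,Z\ran+\int\esssup\lan y,Z\ran\,d\nu(y),\qquad Z\in\Ss,
\end{equation}
where $\zeta\sim\gamma$ means that $\zeta$ has law $\gamma$. The first term is the maximal correlation functional of \cite{Rus}. For $E=\bbr^d$ the sums \eqref{ES} are, up to sign and normalization, the building blocks in the Kusuoka theorem of \cite{ES}.
\end{remark}

\begin{definition}
A set $\cM\subset\Theta\times\bbr$ is a \emph{Kusuoka set} of $\rho$ if
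\begin{equation}\label{rep}
\rho(Z)=\sup_{(\theta,c)\in\cM}\{\rho_\theta(Z)-c\},\qquad Z\in\Z.
\end{equation}
Following \cite{PS}, we call it \emph{minimal} if it is closed and lies in every closed Kusuoka set.
\end{definition}

Put
\[
\cK:=\{(\theta,c):\rho_\theta-c\le\rho\},\qquad
\cK(Z):=\{(\theta,c)\in\cK:\rho_\theta(Z)-c=\rho(Z)\},\quad Z\in\X.
\]
By Lemma~\ref{lem:jensen} and \eqref{supG}, both \eqref{rep} and the inequality $\rho_\theta-c\le\rho$ need only be checked on $\Ss$. Lemma~\ref{lem:dual} then shows that $\cK$ is closed, and that $\cM$ is a Kusuoka set iff its closure $\overline\cM$ is one.

The next lemma realizes an arbitrary polyhedral function of $\theta$, up to a constant and a small error, as the effect of a bounded perturbation of $Z$.

\begin{lemma}\label{lem:pert}
Let $Z\in\Ss$, $\theta\in\Theta$, $\e>0$, and let $\phi$ be given by \eqref{poly}. There are $V\in\Ss$ with values in $\{v_1,\dots,v_m\}$ and a convex combination $b$ of $b_1,\dots,b_m$ such that, for all $s\ge0$,
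\begin{align}
\rho_{\theta'}(Z+sV)&\le\rho_{\theta'}(Z)+s\big(b+\theta'(\phi)\big)\quad\text{for all }\theta'\in\Theta,\label{up}\\
\rho_\theta(Z+sV)&\ge\rho_\theta(Z)+s\big(b+\theta(\phi)-\e\big).\label{low}
\end{align}
\end{lemma}

\begin{proof}
Write $Z=\sum_iz_i\ind_{A_i}$ and let $(\theta_i)$ be an optimal splitting in \eqref{dual}. Put $\ell_j(t,y):=\lan y,v_j\ran-tb_j$, and divide $H$ into Borel sets $H_1,\dots,H_m$ with $\phi=\ell_j$ on $H_j$. For $\eta\in(0,1)$ let
\[
\theta_{ij}:=(1-\eta)\,\theta_i|_{H_j}+\frac\eta m\,\theta_i,\qquad p_{ij}:=\theta_{ij}(t).
\]
Then $\sum_j\theta_{ij}=\theta_i$ and $\sum_jp_{ij}=P(A_i)$. The second summand ensures that $p_{ij}>0$, even if $\theta_i|_{H_j}$ is carried by $\{t=0\}$. Since $P$ is nonatomic, $A_i$ can be divided into events $A_{ij}$ of probabilities $p_{ij}$. Set
\[
V:=\sum_{i,j}v_j\ind_{A_{ij}},\qquad b:=\sum_{i,j}p_{ij}b_j.
\]
The choice $a_{ij}=b_j$ in \eqref{dual} gives $\rho_{\theta'}(V)\le b+\theta'(\phi)$, and \eqref{up} follows by sublinearity. As $(\theta_{ij})$ is a splitting of $\theta$ along $\{A_{ij}\}$,
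\begin{align*}
\rho_\theta(Z+sV)&\ge\sum_{i,j}\int\lan y,z_i+sv_j\ran\,d\theta_{ij}
=\rho_\theta(Z)+s\Big(b+\sum_{i,j}\theta_{ij}(\ell_j)\Big)\\
&=\rho_\theta(Z)+s\Big(b+(1-\eta)\theta(\phi)+\frac\eta m\sum_j\theta(\ell_j)\Big).
\end{align*}
For small $\eta$ this gives \eqref{low}.
\end{proof}

\begin{proposition}\label{pr:comp}
{\rm(i)} Let $Z_k\to Z$ in $\X$, and let $(\theta_k,c_k)\in\cK$ satisfy $\rho_{\theta_k}(Z_k)-c_k\to\rho(Z)$. Then a subsequence of $(\theta_k,c_k)$ converges to a point of $\cK(Z)$.

{\rm(ii)} For every $Z\in\X$ the set $\cK(Z)$ is nonempty and sequentially compact.
\end{proposition}

\begin{proof}
(i) Choose $r>0$ and $M$ such that $\rho\le M$ on the ball of radius $2r$ around $Z$ in $\X$. Choose $Z'\in\Ss$ with $\|Z'-Z\|_\infty<r/2$. For large $k$ we have $\|Z'-Z_k\|_\infty\le r/2$ and $\rho_{\theta_k}(Z_k)-c_k\ge\rho(Z)-1$.

Fix such a $k$. By monotone convergence there is $\phi=\max_j\lan y,v_j\ran$ with $\|v_j\|\le1$ and $\theta_k(\phi)\ge|\theta_k|-1$. Lemma~\ref{lem:pert}, applied to $Z'$, $\theta_k$ and $\e=1$, gives $b=0$ and a $V$ with $\|V\|_\infty\le1$. By \eqref{low} and the Lipschitz bound,
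\[
M\ge\rho(Z'+rV)\ge\rho_{\theta_k}(Z')-c_k+r(|\theta_k|-2)\ge\rho(Z)-1+\frac r2|\theta_k|-2r.
\]
So $|\theta_k|$ is bounded, and by Lemma~\ref{lem:theta} we may assume $\theta_k\to\theta$. The $\rho_{\theta_k}$ are uniformly Lipschitz on $\X$ and converge to $\rho_\theta$ on $\Ss$. Hence $\rho_{\theta_k}(Z_k)\to\rho_\theta(Z)$ and $c_k\to c:=\rho_\theta(Z)-\rho(Z)$. Since $\cK$ is closed, $(\theta,c)\in\cK(Z)$.

(ii) By (i) it suffices to show that $\cK(Z)\ne\emptyset$ for simple $Z$. Let $\G$ be the partition generated by $Z$. The restriction of $\rho$ to the $\G$-measurable elements is convex and continuous. It therefore has a subgradient at $Z$, given by a $\G$-measurable $\zeta:\Omega\to E^*$. Put $c:=\bbe\lan\zeta,Z\ran-\rho(Z)$. By Lemma~\ref{lem:jensen},
\[
\rho(X)\ge\rho(\bbe[X|\G])\ge\bbe\lan\zeta,X\ran-c,\qquad X\in\Ss.
\]
Let $\gamma$ be the law of $\zeta$, and let $\theta$ correspond to $(\gamma,0)$. Since $P$ is nonatomic and $\zeta$ is simple, every coupling of $\gamma$ with the law of $X$ is the law of $(\zeta,X')$ for some $X'\in\Ss$. Law invariance and \eqref{ES} give $\rho(X)\ge\rho_\theta(X)-c$, with equality at $X=Z$.
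\end{proof}

\begin{definition}
We say that $Z\in\X$ \emph{exposes} the pair $(\theta,c)$ if $\cK(Z)=\{(\theta,c)\}$. The closure of the set of exposed pairs is denoted by $\cM_\rho$.
\end{definition}

The following result takes the place of Mazur's theorem.

\begin{theorem}\label{th:generic}
Under {\rm(A1)--(A4)}, the set $\D$ of those $Z\in\X$ that expose a pair is a dense $G_\delta$ subset of $\X$ in the uniform norm.
\end{theorem}

\begin{proof}
For $\phi\in\Phi$ and $\delta>0$, let $\OO_{\phi,\delta}$ be the set of $Z\in\X$ with
\[
\max_{(\theta,c)\in\cK(Z)}\theta(\phi)-\min_{(\theta,c)\in\cK(Z)}\theta(\phi)<\delta.
\]
Its complement is closed by Proposition~\ref{pr:comp}(i). We show that $\OO_{\phi,\delta}$ is dense.

Let $Z\in\Ss$, and let $(\theta,c)$ maximize $\theta(\phi)$ over $\cK(Z)$. Take $V$ and $b$ from Lemma~\ref{lem:pert} with $\e=\delta/3$. For $s>0$ and any $(\theta',c')\in\cK(Z+sV)$, inequalities \eqref{low} and \eqref{up} give
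\begin{align*}
\rho(Z)+s\big(b+\theta(\phi)-\e\big)&\le\rho_\theta(Z+sV)-c\le\rho(Z+sV)\\
&=\rho_{\theta'}(Z+sV)-c'\le\rho(Z)+s\big(b+\theta'(\phi)\big).
\end{align*}
So $\theta'(\phi)\ge\theta(\phi)-\e$ on $\cK(Z+sV)$. By Proposition~\ref{pr:comp}(i) and the choice of $\theta$, we also have $\theta'(\phi)\le\theta(\phi)+\e$ on $\cK(Z+sV)$ for all small $s$. Thus $Z+sV\in\OO_{\phi,\delta}$ for all small $s>0$, which proves density.

The family $\Phi$ separates points, and on $\cK(Z)$ the number $c$ is determined by $\theta$. Hence $\D=\bigcap_{\phi\in\Phi,\,n\ge1}\OO_{\phi,1/n}$, and Baire's theorem applies.
\end{proof}

We can now describe all Kusuoka sets.

\begin{theorem}\label{th:main}
Let $P$ be nonatomic, $E$ a separable Banach space and $p\in[1,\infty]$. Let $\rho$ satisfy {\rm(A1)--(A4)} on $L_p(\Omega;E)$. A set $\cM\subset\Theta\times\bbr$ is a Kusuoka set of $\rho$ iff
\[
\cM_\rho\subset\overline\cM\subset\cK .
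\]
In particular the minimal Kusuoka set exists and equals $\cM_\rho$. If $\rho$ is positively homogeneous, then $\cM_\rho\subset\Theta\times\{0\}$.
\end{theorem}

\begin{proof}
Let $Z\in\Ss$ and choose $Z_k\in\D$ converging to $Z$. By Proposition~\ref{pr:comp}(i), the pairs exposed by the $Z_k$ have a subsequence converging to a point of $\cK(Z)$. So $\cM_\rho$ meets $\cK(Z)$. As $\cM_\rho\subset\cK$, the set $\cM_\rho$ is a Kusuoka set. Hence so is every $\cM$ whose closure lies between $\cM_\rho$ and $\cK$.

Conversely, let $\cM$ be a Kusuoka set. Then $\overline\cM\subset\cK$. For $Z\in\D$ take a maximizing sequence in \eqref{rep}. By Proposition~\ref{pr:comp}(i), a subsequence converges to the pair exposed by $Z$. Thus $\cM_\rho\subset\overline\cM$.

If $\rho$ is positively homogeneous, then $(\theta,c)\in\cK$ iff $c\ge0$ and $\rho_\theta\le\rho$. So $c=0$ on every $\cK(Z)$.
\end{proof}

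It follows that, besides the usual smallest penalty function, there is a greatest lower semicontinuous one.

\begin{cor}
In the setting of Theorem~\ref{th:main}, put
\[
\beta_{\min}(\theta):=\inf\{c:(\theta,c)\in\cK\},\qquad\beta_{\max}(\theta):=\inf\{c:(\theta,c)\in\cM_\rho\}.
\]
Both functions are lower semicontinuous. A lower semicontinuous $\beta:\Theta\to(-\infty,+\infty]$ satisfies $\rho=\sup_{\beta(\theta)<\infty}\{\rho_\theta-\beta(\theta)\}$ iff $\beta_{\min}\le\beta\le\beta_{\max}$.
\end{cor}

\begin{proof}
We have $c\ge-\rho(0)$ on $\cK$. So the sublevel sets of both functions are projections of closed sets along a compact interval, and are closed. Now apply Theorem~\ref{th:main} to the epigraph of $\beta$.
\end{proof}

We return to $E=\bbr$ and the form \eqref{kus}. As in \cite{Sha,PS}, put
\[
(\cT\mu)(\tau):=\int_{[0,\tau]}(1-\alpha)^{-1}d\mu(\alpha),\qquad\tau\in[0,1).
\]
This maps $\cP$ bijectively onto the nonnegative, nondecreasing, right continuous functions $\sigma$ with $\int_0^1\sigma\le1$. The inverse is given by $d\mu=(1-\alpha)\,d\sigma$ on $[0,1)$, with $\sigma(0^-)=0$, and $\mu\{1\}=1-\int_0^1\sigma$. For bounded $Z$, Fubini's theorem gives
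\begin{equation}\label{spec}
\rho_\mu(Z)=\int_0^1(\cT\mu)(\tau)F_Z^{-1}(\tau)\,d\tau+\mu\{1\}\esssup Z.
\end{equation}
If $P(A)=s>0$, then $\rho_\mu(\ind_A)$ equals $g_\mu(s):=\mu\{1\}+\int_{1-s}^1\cT\mu$, and the function $g_\mu$ determines $\mu$. For bounded $Z$ the map $\mu\mapsto\rho_\mu(Z)$ is continuous, because $\alpha\mapsto\avr_\alpha(Z)$ is continuous on $[0,1]$.

\begin{cor}\label{cor:scalar}
Let $E=\bbr$ and $p\in[1,\infty]$. Suppose that $\rho$ satisfies {\rm(A1)--(A4)}, is monotone, and obeys $\rho(Z+a)=\rho(Z)+a$ for $a\in\bbr$. Then there is a smallest closed set $\cM\subset\cP\times\bbr$ with
\[
\rho(Z)=\sup_{(\mu,c)\in\cM}\Big\{\int_{[0,1]}\avr_\alpha(Z)\,d\mu(\alpha)-c\Big\},\qquad Z\in\Z.
\]
It is the closure of the set of pairs exposed by bounded random variables. If $\rho$ is coherent, that is, also positively homogeneous, then $c=0$ on this set.
\end{cor}

\begin{proof}
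Given $\mu\in\cP$, let $\gamma$ be the law of $\cT\mu$ under Lebesgue measure, and let $\nu$ have mass $\mu\{1\}$ at $y=1$. Denote the corresponding element of $\Theta$ by $\theta_\mu$. Then $\mu\mapsto\theta_\mu$ is a bijection onto the compact set
\[
\Theta_1:=\{\theta\in\Theta:\theta(y_-)=0,\ \theta(y)=1\},\qquad y_-:=\max(-y,0).
\]
By \eqref{ES}, \eqref{spec} and the Hardy--Littlewood inequality, $\rho_\mu=\rho_{\theta_\mu}$ on $\Ss$. The functional $\rho_\mu$ satisfies (A1)--(A4) on $L_1$; for (A4) apply Fatou's lemma to $\avr_\alpha-\bbe\ge0$. So the equality extends to $L_1$ by Lemma~\ref{lem:jensen} and \eqref{supG}. The maps $\mu\mapsto\rho_\mu|_\Ss$ and $\theta\mapsto\rho_\theta|_\Ss$ are continuous injections of the compact spaces $\cP$ and $\Theta_1$ with the same image in $\bbr^\Ss$. Hence $\mu\mapsto\theta_\mu$ is a homeomorphism.

By Theorem~\ref{th:main} it remains to show that $\cK\subset\Theta_1\times\bbr$. Let $(\theta,c)\in\cK$. Testing with constants gives $a\theta(y)-c\le\rho(0)+a$ for all $a$, so $\theta(y)=1$. Lemma~\ref{lem:pert} with $Z=0$ and $\phi=y_-$ gives $V\le0$ such that
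\[
s(\theta(y_-)-\e)-c\le\rho(sV)\le\rho(0),\qquad s\ge0.
\]
Letting $s\to\infty$ and then $\e\to0$ yields $\theta(y_-)=0$.
\end{proof}

If $p<\infty$ and $\rho$ is coherent and real valued, no $\mu$ with $\rho_\mu\le\rho$ has mass at $1$. In this case Corollary~\ref{cor:scalar} gives the minimal set of \cite[Theorem 2.2]{PS}.

\begin{remark}\label{rem:sharp}
Every functional of the form \eqref{rep} satisfies (A1), (A2) and (A4), since each $\rho_\theta$ does. Condition (A3) cannot be omitted. Indeed, let $E=\bbr$, and let $\rho(Z)=0$ if $\bbe[Z]\le0$ and $\rho(Z)=+\infty$ otherwise. For each $n\ge1$, the functionals $\lambda\,\bbe[\,\cdot\,]$ with $\lambda\in\{0\}\cup[n,\infty)$ and $c=0$ form a closed Kusuoka set. The intersection of these sets represents the zero functional, so no minimal set exists.
\end{remark}

\section{Minimal representations on spaces with atoms}\label{sec:atoms}

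In this section $(\Omega,\F,P)$ is arbitrary, $E=\bbr$ and $p\in[1,\infty]$. Kusuoka sets are subsets of $\cP$, as in \eqref{kus}. When there are atoms, a law invariant coherent risk measure may have no Kusuoka set at all (cf.~\cite{PS,NR}). Adapting the terminology of \cite{PS}, we call a real valued functional on $L_p$ \emph{regular} if it has one.

Distinct measures may now define the same functional, so we also consider a weaker notion of minimality.

\begin{definition}
Measures $\mu,\mu'\in\cP$ are \emph{equivalent} if $\rho_\mu=\rho_{\mu'}$ on $L_p(\Omega,\F,P)$. A closed Kusuoka set is \emph{essentially minimal} if each of its members has an equivalent in every closed Kusuoka set.
\end{definition}

\begin{theorem}
{\rm(i)} Every regular risk measure has a minimal Kusuoka set iff the probability space is nonatomic.

{\rm(ii)} Every regular risk measure has an essentially minimal Kusuoka set iff the probability space is nonatomic or consists of finitely many equally likely atoms.
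\end{theorem}

\begin{proof}
The nonatomic case is Corollary~\ref{cor:scalar}. For the other cases put $g(s):=2s-s^2$. For an open interval $I\subset(0,1)$, let $g_I$ be $g$ with its graph over $I$ replaced by the chord. Then $g_I<g$ on $I$ and $g_I=g$ elsewhere. These functions are concave, nondecreasing and Lipschitz, and they fix $0$ and $1$. So $g=g_\mu$ and $g_I=g_{\mu_I}$ for measures $\mu,\mu_I\in\cP$. By \eqref{spec} and continuity in $L_1$,
\begin{equation}\label{choq}
\rho_\mu(Z)=\int_{-\infty}^\infty\big[g(P(Z>z))-\ind_{\{z<0\}}\big]dz,
\end{equation}
and likewise for $\mu_I$.

\emph{Suppose there are $n$ atoms of probability $1/n$.} For $I=(0,1/n)$, the disjoint sets $\{\mu\}$ and $\{\mu_I\}$ represent the same risk measure. It has no minimal set.

Now let $\rho$ be regular. It is determined by its values on the open cone of vectors $z_1<\dots<z_n$. On this cone $\rho_\lambda(z)=\lan w(\lambda),z\ran$ for a continuous map $w:\cP\to\bbr^n$. Let $G$ be the closure of the set of gradients of $\rho$ at its points of differentiability in the cone. If $\cM$ is a closed Kusuoka set, the supremum at such a point is attained by some $\lambda\in\cM$, and $w(\lambda)$ must be the gradient. Hence $G\subset w(\cM)$ for every closed Kusuoka set $\cM$. Points of differentiability are dense, so $\cM\cap w^{-1}(G)$ is again a closed Kusuoka set. Measures with the same value of $w$ are equivalent, so this set is essentially minimal.

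\emph{Suppose the space has an atom and is not of the preceding type.} Let $A$ be an atom of largest probability $a$. There is an event $B$ disjoint from $A$ with $0<b:=P(B)<a$: take a smaller atom or a small piece of the nonatomic part. Put $\delta:=\min\{b/2,a-b\}$, and let $R$ be the set of probabilities of events.

We claim that $R$ meets $[r+\delta,r+a-\delta]$ whenever $r=P(C)$ for an event $C$ disjoint from $A$. If $P(B\setminus C)\ge b/2$, then $P(B\cup C)\in[r+b/2,r+b]$. Otherwise $P(B\cap C)\ge b/2$, and $P(A\cup(C\setminus B))\in[r+a-b,r+a-b/2]$. This proves the claim.

Choose $r_1,\dots,r_m\in R\cap[\delta,1-\delta]$ such that the intervals $I_k:=(r_k-\delta/2,r_k+\delta/2)$ cover $R\cap[\delta,1-\delta]$. Given $Z$, let $z_0$ be its value on $A$ and put $r:=P(Z>z_0)$. The function $z\mapsto P(Z>z)$ takes no value in $(r,r+a)$. By the claim, this interval contains some $I_k$. So \eqref{choq} gives $\rho_{\mu_{I_k}}(Z)=\rho_\mu(Z)$ for this $k$. As $g_{I_k}\le g$ for all $k$, both $\{\mu\}$ and $\{\mu_{I_1},\dots,\mu_{I_m}\}$ are closed Kusuoka sets of $\rho_\mu$. No $\mu_{I_k}$ is equivalent to $\mu$, as the indicator of an event of probability $r_k$ shows. Thus $\rho_\mu$ has no essentially minimal set, and in particular no minimal one.
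\end{proof}

\section{Extremality and uniqueness of Kusuoka sets}\label{sec:order}

The space is again nonatomic. Let $\cR$ be the set of law invariant coherent risk measures on $L_\infty(\Omega;\bbr)$. For $\rho\in\cR$ we drop the coordinate $c=0$, regard $\cM_\rho$ as a subset of $\cP$, and put $\cK_\rho:=\{\mu\in\cP:\rho_\mu\le\rho\}$. The set $\cK_\rho$ is compact and convex. The closed Kusuoka sets are exactly the closed sets between $\cM_\rho$ and $\cK_\rho$.

Write $\mu\preccurlyeq\mu'$ if $\rho_\mu\le\rho_{\mu'}$. For measures without mass at $1$ this is the majorization order of the spectra used in \cite[Section 4]{PS}. It is observed there that removing dominated measures need not produce the minimal set. The missing condition is extremality.

\begin{theorem}\label{th:ext}
For $\rho\in\cR$, the set $\cM_\rho$ is the closure of the set of those extreme points of $\cK_\rho$ that are $\preccurlyeq$-maximal in $\cK_\rho$.
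\end{theorem}

\begin{proof}
An exposed measure is the unique maximizer over $\cK_\rho$ of an affine, $\preccurlyeq$-monotone function. It is therefore extreme and maximal.

Conversely, let $\mu$ be extreme and maximal, and let $K\subset\cK_\rho$ be the closed convex hull of $\cM_\rho$. Let $Q$ be the cone of bounded nondecreasing functions of a fixed uniform variable. Every bounded law occurs in $Q$, and each $\rho_\lambda$ is affine on $Q$. By the minimax theorem,
\[
\max_{\lambda\in K}\inf_{Z\in Q}\{\rho_\lambda(Z)-\rho_\mu(Z)\}=\inf_{Z\in Q}\{\rho(Z)-\rho_\mu(Z)\}\ge0.
\]
So $\mu\preccurlyeq\lambda$ for some $\lambda\in K$, and $\mu=\lambda$ by maximality. Thus $\mu$ is an extreme point of $K$. By Milman's theorem, if the closed convex hull of a closed set is compact, its extreme points belong to that set. Hence $\mu\in\cM_\rho$.
\end{proof}

\begin{remark}
The functions $\mu\mapsto\rho_\mu(Z)$ form a convex cone, by comonotone additivity. In the scalar coherent case, therefore, both existence and Theorem~\ref{th:ext} can also be viewed as instances of Bauer's theory of the \v Silov boundary \cite{Bau}. Section~\ref{sec:main} uses no such additivity.
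\end{remark}

We now show that $\cM_\rho$ and $\cK_\rho$ typically coincide. Fix a metric for the weak topology of $\cP$.

\begin{lemma}\label{lem:finite}
Every nonempty closed subset of $\cP$ is a Hausdorff limit of finite sets $F$ such that $F$ is the minimal Kusuoka set of $\max_{\mu\in F}\rho_\mu$.
\end{lemma}

\begin{proof}
It suffices to approximate a finite set $\{\mu_1,\dots,\mu_n\}$ of measures carried by $[0,1-1/L]$ for some $L\ge1$. Then $g_{\mu_i}(s)\le Ls$. For $0<\eta<1/(L+1)$ let $F$ consist of the measures
\[
\lambda_i:=(1-\eta^i)\mu_i+\eta^i\delta_{1-\eta^{2i}},\qquad i=1,\dots,n.
\]
They tend to $\mu_i$ as $\eta\to0$. For $j\ne i$,
\[
g_{\lambda_j}(\eta^{2i})\le L\eta^{2i}+\min\{\eta^{2i-j},\eta^j\}\le(L+1)\eta^{i+1}<\eta^i\le g_{\lambda_i}(\eta^{2i}).
\]
So no proper subset of $F$ represents $\max_i\rho_{\lambda_i}$. The minimal set lies in $F$ and hence equals $F$.
\end{proof}

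Give $\cR$ the topology of pointwise convergence. It is a closed subset of $\prod_Z[-\|Z\|_\infty,\|Z\|_\infty]$, hence a compact Hausdorff space and a Baire space.

\begin{theorem}\label{th:unique}
The risk measures with exactly one closed Kusuoka set in $\cP$ form a dense $G_\delta$ subset of $\cR$.
\end{theorem}

\begin{proof}
Let $\cR_\e$ be the set of $\rho$ such that every point of $\cK_\rho$ has distance less than $\e$ from $\cM_\rho$. The set in the theorem is $\bigcap_n\cR_{1/n}$, so it suffices to show that $\cR_\e$ is open and dense. Continuity of $\mu\mapsto\rho_\mu(Z)$ gives, for nets,
\begin{equation}\label{graph}
\rho_\iota\to\rho,\quad\mu_\iota\in\cK_{\rho_\iota},\quad\mu_\iota\to\mu\quad\Longrightarrow\quad\mu\in\cK_\rho .
\end{equation}

Suppose that $\rho_\iota\to\rho\in\cR_\e$ with $\rho_\iota\notin\cR_\e$. Choose $\mu_\iota\in\cK_{\rho_\iota}$ at distance at least $\e$ from $\cM_{\rho_\iota}$. Along a subnet, $\mu_\iota\to\mu\in\cK_\rho$. Some measure $\lambda$ at distance less than $\e$ from $\mu$ is exposed for $\rho$, say by $Z$. Choose $\lambda_\iota\in\cM_{\rho_\iota}$ with $\rho_{\lambda_\iota}(Z)=\rho_\iota(Z)$. By \eqref{graph}, every cluster point of $(\lambda_\iota)$ lies in $\cK_\rho$, and it attains $\rho(Z)$. So $\lambda_\iota\to\lambda$. This contradicts the choice of $\mu_\iota$, and $\cR_\e$ is open.

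Given $\rho\in\cR$, take finite sets $F_k\to\cK_\rho$ as in Lemma~\ref{lem:finite}. Then $\rho_k:=\max_{\mu\in F_k}\rho_\mu$ converges pointwise to $\rho$, and $\cM_{\rho_k}=F_k$. Suppose that infinitely many $\rho_k$ lie outside $\cR_\e$. For these $k$ choose $\mu_k\in\cK_{\rho_k}$ at distance at least $\e$ from $F_k$. A cluster point has distance at least $\e$ from $\cK_\rho$, contrary to \eqref{graph}. So $\cR_\e$ is dense.
\end{proof}

\section{Examples}\label{sec:ex}

The first two examples show why exposure has to be defined among laws. We then give a class of familiar risk measures whose closed Kusuoka set is unique.

\subsection{Essential supremum and maximal correlation}\label{sec:fail}

Let $\rho(Z)=\esssup Z$ on $L_\infty$. For each $Z$ there is an event $A$ such that $Z$ has the same essential supremum on $A$ and on its complement. Then $\rho(Z+s\ind_A)=\rho(Z)+s_+$. So $\rho$ is nowhere G\^ateaux differentiable, and its dual set has no weak$^*$ exposed point. Its minimal Kusuoka set is $\{\delta_1\}$. Mass at $1$ must be allowed here: the Kusuoka sets $\{\delta_\alpha:a\le\alpha<1\}$, $0\le a<1$, are relatively closed among measures without mass at $1$, and their intersection is empty.

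Next let $\Omega=[0,1]$, $E=\bbr^2$ and $p=2$, and let $\gamma$ be the uniform law on the unit square. The maximal correlation $\rho(Z)=\sup_{\zeta\sim\gamma}\bbe\lan\zeta,Z\ran$ is the functional $\rho_\theta$ with $\theta$ corresponding to $(\gamma,0)$. Its minimal Kusuoka set is therefore a singleton. Its dual set is the closed convex hull of $\{\zeta:\zeta\sim\gamma\}$, so each element $\xi$ of it is dominated by $\gamma$ in convex order. By Strassen's theorem \cite{Str}, this means that $\xi=\bbe[Y|\xi]$ for some $Y\sim\gamma$ on an extension of the space.

Take $Z(\omega)=(\omega,0)$, for which $\rho(Z)=1/3$. A maximizer $\xi$ in the dual set satisfies $\bbe[\xi_1^2]\le1/3=\bbe[\xi_1Z_1]=\bbe[Z_1^2]$. Hence $\xi_1(\omega)=\omega$, and equality of second moments gives $Y_1=\xi_1$. Since $\xi$ is a function of $\xi_1$, we get $\xi_2=\bbe[Y_2|Y_1]=1/2$. So $(\omega,1/2)$ is an exposed point of the dual set, but its law does not belong to the minimal Kusuoka set.

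\subsection{Divergence risk measures}

Let $f:[0,\infty)\to\bbr$ be continuous and strictly convex, with $f(x)/x\to\infty$ as $x\to\infty$. For $r>f(1)$ consider
\[
\rho(Z):=\sup\{\bbe[\zeta Z]:\ \zeta\ge0,\ \bbe[\zeta]=1,\ \bbe[f(\zeta)]\le r\},\qquad Z\in L_\infty .
\]

\begin{proposition}\label{pr:div}
The only closed Kusuoka set of $\rho$ in $\cP$ is
\[
\cB:=\Big\{\mu\in\cP:\ \mu\{1\}=0,\ \int_0^1f(\cT\mu)\,d\tau\le r\Big\}.
\]
\end{proposition}

\begin{proof}
By \eqref{spec} and the Hardy--Littlewood inequality, $\cB$ is a Kusuoka set. It suffices to show that $\cK_\rho\subset\cB\subset\cM_\rho$.

Choose $f_k\uparrow f$, where $f_k(x)=\max_j(xv_j-b_j)$ is a finite maximum of affine functions whose largest slope $L_k$ tends to infinity. Let $\phi_k$ be the corresponding function \eqref{poly}. Then
\[
\theta_\mu(\phi_k)=\int_0^1f_k(\cT\mu)\,d\tau+L_k\,\mu\{1\},
\]
which is at most $r$ on $\cB$. For $\mu\in\cK_\rho$, Lemma~\ref{lem:pert} with $Z=0$ and $s=1$ gives
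\[
b+\theta_\mu(\phi_k)-\e\le\rho_\mu(V)\le\sup_{\lambda\in\cB}\rho_\lambda(V)\le b+r.
\]
So $\theta_\mu(\phi_k)\le r$ for all $k$. Letting $k\to\infty$ yields $\mu\in\cB$.

Let $\cB_0$ be the set of $\mu\in\cB$ for which $\cT\mu$ is bounded and bounded away from zero. It is dense in $\cB$. Indeed, replace $\cT\mu$ on $[1-\eta,1)$ by its mean there, and mix the result with the constant $1$, giving the latter weight $\eta$. Jensen's inequality preserves the constraint, and the spectra converge in $L_1$ as $\eta\to0$.

Suppose that $\mu\in\cB_0$ and that $\sigma:=\cT\mu$ satisfies $\int f(\sigma)=r$. Put $Z:=f'_+(\sigma(U))$ with $U$ uniform; this variable is bounded. For $\lambda\in\cB$ with $\lambda\ne\mu$, strict convexity gives
\[
\rho_\lambda(Z)-\rho_\mu(Z)=\int_0^1f'_+(\sigma)(\cT\lambda-\sigma)\,d\tau<\int_0^1\big(f(\cT\lambda)-f(\sigma)\big)d\tau\le0.
\]
So $\mu$ is exposed.

Finally, let $\mu\in\cB_0$ and $\eta\in(0,1)$, and put $\mu_\alpha:=(1-\eta)\mu+\eta\delta_\alpha$. The function $\alpha\mapsto\int f(\cT\mu_\alpha)$ is continuous on $[0,1)$ and is less than $r$ at $0$. It tends to infinity as $\alpha\to1$, because $\cT\mu_\alpha\ge\eta/(1-\alpha)$ on $[\alpha,1)$ and $f$ is superlinear and bounded below. So it equals $r$ at some $\alpha$, and this $\mu_\alpha$ is exposed. Letting $\eta\to0$ gives $\mu\in\cM_\rho$. By density, $\cB\subset\cM_\rho$.
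\end{proof}

The choice $f(x)=x\log x$, $r>0$, gives the Entropic Value-at-Risk \cite{Ahm}, for which the set $\cB$ appears in Delbaen \cite{Del}. The choice $f(x)=x^q$, $r=c^q$, with $1<q<\infty$ and $c>1$, gives the higher order measures of \cite{DPR}. For these, \cite[Section 5.1]{PS} identifies the exposed spectra as those with $\|\sigma\|_q=c$. Proposition~\ref{pr:div} shows that taking the closure restores all spectra with $\|\sigma\|_q\le c$. In particular the minimal set contains $\delta_0$, which is dominated by every other measure. So the closure in Theorem~\ref{th:ext} cannot be omitted.

\section{Conclusion}\label{sec:concl}

On a nonatomic space, a functional on $L_p(\Omega;E)$ that is finite on bounded elements has a minimal Kusuoka set as soon as it has any Kusuoka set. This holds for every $p\in[1,\infty]$ and every separable Banach space $E$. The Kusuoka sets are exactly the sets whose closure lies between the minimal set and the set of all minorants.

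In the scalar coherent case the absence of atoms is necessary for such a statement. After identifying equivalent measures, finite uniform spaces are the only exceptions. On nonatomic $L_\infty$, the smallest and the largest Kusuoka sets coincide for a generic law invariant coherent risk measure, and for the divergence risk measures of Proposition~\ref{pr:div}.

\end{document}
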